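\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,bm,natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dn}{d_{\mathcal N}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newc\bx
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bpsi}{\bm{\psi}}
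\newcommand{\bdel}{\bm{\delta}}
\providecommand{\bx}{\bm{x}}

\begin{document}

\begin{center}
{\Large\bf On the volume of $F$-norms and a Berry--Esseen theorem for optimal assignments with iid Gaussian rows}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf MSC2020 subject classification:} 60F05, 60G15, 60G70, 52A39, 90C27.

\begin{abstract}
\noindent
We show that the volume of a convex body dual to an $F$-norm is, up to a factorial, the expected largest diagonal product of a square matrix whose rows are independent copies of the generator. For log $F$-norms this gives the moment generating function of an optimal assignment.
\vskip1ex
\noindent
Our main result concerns $n\times n$ matrices with independent and identically distributed Gaussian rows, having an arbitrary covariance matrix $\Sigma\neq0$. The standardized value of the optimal assignment is within total variation distance $e^{C\sqrt{\log n}}(\max_j\Sigma_{jj}/\tr\Sigma)^{1/2}$ of the standard normal law, with $C$ an absolute constant. For unit variances the bound improves to $C(\log n)^3/\sqrt n$, whatever the correlations, and this uniform rate is optimal up to logarithmic factors. The variance then lies between $cn/\log n$ and $n$, and both orders are attained.
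\vskip1ex
\noindent
The proof extracts a bound on the skewness from the volume formula. We conclude by showing that the skewness of a convex Lipschitz function of a Gaussian vector controls its distance to normality.
\end{abstract}

\section{Introduction}

A random vector (rv) $\bX=(X_1,\dots,X_n)$ with nonnegative, nonzero and integrable components and distribution function (df) $F$ generates the \emph{$F$-norm}
\[
\norm{(x_0,\dots,x_n)}_F=E\max(|x_0|,|x_1|X_1,\dots,|x_n|X_n).
\]
\citet{FS} proved that this norm determines $F$, and that convergence of its unit sphere describes convergence in the Wasserstein metric. They treated signed rvs through an exponential transformation, which turns the normal distributions into the \emph{H\"usler--Reiss} $F$-norms. One of their stated aims was to make $F$-norms a tool for proving limit theorems, and they illustrated it with the classical central limit theorem. We pursue that aim here for a quantity which is not a sum.

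Let $\bY^{(1)},\dots,\bY^{(n)}$ be independent and identically distributed (iid) copies of a rv $\bY$ in $\R^n$, regarded as the rows of a matrix. The value of the \emph{optimal assignment} is
\begin{equation}\label{defM}
M=\max_\pi\sum_{i=1}^nY^{(i)}_{\pi(i)},
\end{equation}
where $\pi$ runs through the permutations of $\{1,\dots,n\}$. Much of the theory concerns iid entries, usually written as costs to be minimized. For exponential costs, \citet{Aldous} found the limit of the mean, and \citet{Wastlund} gave a recursion for the moment generating function. The central limit theorem remained open for a long time. \citet{Cao} obtained it for a diluted problem, and \citet{Mordant} recently proved it for uniform costs. For iid standard normal entries, \citet{MS} found the asymptotics of $E(M)$ and showed that $\Var M=\operatorname{o}(n)$. Dependent entries arise in optimal transport, where \citet{BL} proved central limit theorems for fixed distributions in a fixed dimension.

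In this paper the entries of a row may be correlated in any way. Write $\dn(M)$ for the total variation distance between $(M-EM)/\sqrt{\Var M}$ and the standard normal law. Our main result, Theorem~\ref{main}, states that if $\bY$ is Gaussian with covariance matrix $\Sigma\ne0$, then
\[
\dn(M)\le e^{C\sqrt{\log n}}\left(\frac{\max_j\Sigma_{jj}}{\tr\Sigma}\right)^{1/2},
\]
and that for every correlation matrix $\Sigma$,
\[
\dn(M)\le C\,\frac{(\log n)^3}{\sqrt n}\qquad\text{and}\qquad \frac{cn}{\log n}\le\Var M\le n .
\]
The constants are absolute. There is no assumption of stationarity, mixing or rank, and the matrices $\Sigma$ for different $n$ need not be related. We know of no earlier normal approximation for $M$ that is uniform over dependence structures. The assumption that the rows share one distribution cannot be dropped.

The link with $F$-norms is made in Section~\ref{secvol}. We show that $E(e^{tM})$, $t>0$, is $n!$ times the volume of a body dual to the log $F$-norm of $t\bY$. This body is a max-zonoid in the sense of \citet{Molchanov}, and the formula is a counterpart of that of \citet{Vitale} for random determinants and zonoids.

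Polar coordinates turn the volume into an average over the unit simplex, which we expand at $t=0$ in Section~\ref{secexp}. The first order term recovers, in our setting, an identity of \citet{Xu} between $E(M)$ and a transport problem with Dirichlet masses. The next two terms give an exact formula for the variance and an inequality for the third cumulant. We also bound the curvature of the transport problem from below, adapting an idea of \citet{DM}.

In Section~\ref{secnormal} we deduce a bound on the skewness of $M$, and show that the skewness alone controls $\dn(M)$. This part applies whenever the components of $\bY$ are convex Lipschitz functions of a Gaussian vector. Section~\ref{secHR} supplies the lower bounds on $\Var M$ for Gaussian rows, proves the main theorem, and discusses its sharpness on examples.

\section{The volume of an $F$-norm}\label{secvol}

Throughout, $n\ge2$, and $C,c$ denote positive absolute constants which may change from line to line. Subscripts indicate any further dependence. We write $|\cdot|$ for the Euclidean norm, $\norm\cdot_q$ for the $L^q$-norm of a random quantity and $\kappa_3$ for its third central moment. Let
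\[
\mathcal S=\{\bp\in(0,1)^n:\ p_1+\dots+p_n=1\},
\]
and let $\bQ$ be uniformly distributed on $\mathcal S$, independently of the rows of the matrix.

\subsection{The volume formula}

Let $\bX$ have df $F$ and nonnegative components with $0<E(X_j)<\infty$. We attach to its $F$-norm the convex body
\[
K_F=\{\by\ge\bm 0:\ \ip{\bx}{\by}\le\norm{(0,\bx)}_F\text{ for all }\bx\ge\bm0\}\subset\R^n .
\]
Its radial function on $\mathcal S$ is
\[
\rho_F(\bp)=\max\{r:r\bp\in K_F\}=\min_{\bx\ge\bm0,\ \bx\ne\bm0}\frac{\norm{(0,\bx)}_F}{\ip{\bx}{\bp}} .
\]
For $\bm a\ge\bm0$, let $\Delta_{\bm a}$ be the convex hull of $\bm0,a_1\bm e_1,\dots,a_n\bm e_n$. We use the basic properties of the mixed volume $V$, normalized by $V(K,\dots,K)=\vol(K)$; see \citet[Section 5.1]{Schneider}. The following lemma is probably folklore.

\begin{lemma}\label{mixed}
For $\bm a^{(1)},\dots,\bm a^{(n)}\ge\bm0$,
\[
n!\,V(\Delta_{\bm a^{(1)}},\dots,\Delta_{\bm a^{(n)}})=\max_\pi\prod_{i=1}^na^{(i)}_{\pi(i)} .
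\]
\end{lemma}

\begin{proof}
By continuity we may take all entries positive. The $i$th simplex contains the segment from $\bm0$ to $a^{(i)}_{\pi(i)}\bm e_{\pi(i)}$, and these segments have mixed volume $\prod_ia^{(i)}_{\pi(i)}/n!$. Monotonicity of $V$ gives one inequality.

By linear programming duality for the assignment problem, applied to the logarithms of the entries, there are $r_i,c_j>0$ such that $a^{(i)}_j\le r_ic_j$ and $\prod_ir_i\prod_jc_j$ equals the right-hand side. Then $\Delta_{\bm a^{(i)}}\subset r_i\Delta_{\bm c}$. Since $\vol(\Delta_{\bm c})=\prod_jc_j/n!$, monotonicity gives the other inequality.
\end{proof}

\begin{theorem}\label{volume}
If $\bX^{(1)},\dots,\bX^{(n)}$ are iid copies of $\bX$, then
\[
E\Big(\max_\pi\prod_{i=1}^nX^{(i)}_{\pi(i)}\Big)=n!\,\vol(K_F)=E\big(\rho_F(\bQ)^n\big).
\]
\end{theorem}

\begin{proof}
The support function of $\Delta_{\bX}$ is $\max(0,x_1X_1,\dots,x_nX_n)$. Its expectation is the sublinear function $\norm{(0,\bx_+)}_F$, which is the support function of $K_F$. When the other arguments are fixed, a mixed volume is the integral of the support function of the remaining argument against a finite measure. By independence and Tonelli's theorem we may thus replace the simplices in $EV(\Delta_{\bX^{(1)}},\dots,\Delta_{\bX^{(n)}})$ by $K_F$, one at a time. Lemma~\ref{mixed} yields the first equality. The substitution $\by=r\bp$ yields the second.
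\end{proof}

\subsection{Log $F$-norms and optimal assignments}

Let $\bY$ be a rv in $\R^n$. For $\bpsi\in\R^n$, to be thought of as a vector of prices for the columns, put
\[
\varphi_{\bpsi}=\max_j(Y_j-\psi_j),\qquad
\ell_t(\bp,\bpsi)=\log E(e^{t\varphi_{\bpsi}})-\log\sum_jp_je^{-t\psi_j}.
\]
Let $\rho_t$ be the radial function associated with $\bX=\exp(t\bY)$, that is, with the log $F$-norm of $t\bY$. Setting $x_j=e^{-t\psi_j}$ gives the following.

\begin{cor}\label{laplace}
If $t>0$ and $E(e^{tY_j})<\infty$ for all $j$, then the value \eqref{defM} satisfies
\[
E(e^{tM})=E\big(\rho_t(\bQ)^n\big),\qquad\text{where}\quad\log\rho_t(\bp)=\inf_{\bpsi}\ell_t(\bp,\bpsi).
\]
\end{cor}

The right-hand side involves a single row of the matrix. We now study it for small $t$.

\section{Expansion of the volume formula}\label{secexp}

Our standing assumption in this section and the next is

\medskip\noindent
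$(\mathcal C)$ $Y_j=f_j(\bZ)$ for $1\le j\le n$, where $\bZ$ is a standard Gaussian vector of any finite dimension, $f_j$ is convex and $b_j$-Lipschitz, and $\max_jb_j=1$.

\medskip\noindent
We put $\tau=\sum_jb_j^2$. We shall use the following standard inequalities \citep[see][]{BGL,Pisier}. If $f=f(\bZ)$ is centered, then
\begin{equation}\label{gauss}
Ef^2\le E|\nabla f|^2,\qquad E|f|^3\le CE|\nabla f|^3,\qquad \operatorname{Ent}(f^2)\le2E|\nabla f|^2,
\end{equation}
where $\operatorname{Ent}(g)=E(g\log g)-Eg\log Eg$. If $f$ is moreover $b$-Lipschitz, then $Ee^{tf}\le e^{b^2t^2/2}$ and $P(f\ge x)\le e^{-x^2/(2b^2)}$ for $x\ge0$.

Call $\bY$ \emph{regular} if it satisfies $(\mathcal C)$, is centered, and is the sum of a rv and an independent $N(\bm0,\epsilon^2I)$ vector with $\epsilon>0$. Centering $\bY$ only shifts $M$ by a constant. For a centered $\bY$ satisfying $(\mathcal C)$ and an independent standard Gaussian $\bZ'$, the rv $\sqrt{1-\epsilon^2}\,\bY+\epsilon\bZ'$ is regular, with $b_j^2$ replaced by $(1-\epsilon^2)b_j^2+\epsilon^2$. It is Gaussian if $\bY$ is, and the moments of its optimal assignment converge to those of $M$ as $\epsilon\downarrow0$. It will therefore suffice to prove our moment bounds in the regular case. \emph{In the rest of this section $\bY$ is regular.}

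\subsection{Prices and their basic properties}

The maximum in $\varphi_{\bpsi}$ is almost surely (a.s.) attained at a single index $J_{\bpsi}$. The function $H(\bpsi)=E\varphi_{\bpsi}$ is convex and smooth, and
\[
\bp(\bpsi):=-\nabla H(\bpsi)=\big(P(J_{\bpsi}=j)\big)_{j\le n}\in\mathcal S .
\]
Adding a constant to all prices lowers $H$ by that constant and leaves $\bp(\bpsi)$ unchanged. For $\bp\in\mathcal S$, define
\[
\lambda(\bp)=\Big(\log\frac1{\min_jp_j}\Big)^{1/2}\ge\sqrt{\log2},\qquad s(\bp)=\Big(\sum_jp_jb_j^2\Big)^{1/2}\le1 .
\]
We have $P(nQ_j<x)\le x$ and $\norm{Q_j}_q\le C_q/n$. Consequently $P(\lambda(\bQ)^2>2\log n+x)\le e^{-x}$, so that $\lambda(\bQ)$ has exponential moments of all orders, and
\begin{equation}\label{moments}
\norm{\lambda(\bQ)}_q\le C_q\sqrt{\log n},\qquad\norm{s(\bQ)}_q\le C_q\sqrt{\tau/n},\qquad 1\le q<\infty.
\end{equation}

\begin{lemma}\label{bounds}
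Suppose that $H(\bpsi)=0$, and write $\bp=\bp(\bpsi)$, $\lambda=\lambda(\bp)$, $s=s(\bp)$. Then $0\le\psi_j\le3\lambda$ for all $j$, and
\[
E\varphi_{\bpsi}^2\le s^2,\qquad E|\varphi_{\bpsi}|^3\le Cs^2,\qquad\sum_jp_j\psi_j^2\le C\lambda^2s^2 .
\]
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_{\bpsi}$ and $J=J_{\bpsi}$. First, $0=E\varphi\ge EY_j-\psi_j=-\psi_j$. The centered $2$-Lipschitz function $Y_j-\varphi$ equals $\psi_j$ on $\{J=j\}$, so $p_j\le e^{-\psi_j^2/8}$ and $\psi_j\le3\lambda$. The bounds on $\varphi$ follow from \eqref{gauss} and $|\nabla\varphi|\le b_J\le1$. Finally, $\psi_J=Y_J-\varphi$, and the tail bound for $Y_j$ gives $E(Y_j^2\ind_{\{J=j\}})\le Cb_j^2p_j\log(e/p_j)$.
\end{proof}

The next lemma is the curvature estimate. \citet{DM} derived strong convexity of the dual transport problem from the Brascamp--Lieb inequality. We use Pr\'ekopa's theorem to the same end.

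\begin{lemma}\label{gap}
For all $\bpsi,\bdel\in\R^n$, with $\bp=\bp(\bpsi)$ and $L=\nabla^2H(\bpsi)$,
\[
\sum_jp_j\big(\delta_j-\ip{\bp}{\bdel}\big)^2\le C\lambda(\bp)\,\ip{\bdel}{L\bdel}.
\]
\end{lemma}

\begin{proof}
We may assume $H(\bpsi)=0$, and we write $\varphi,J$ as before. For $K>0$ let $\chi(x)=(1+e^{2+x/K})^{-1}$. This function is decreasing and log-concave, with $|\chi'|\le1/K$ and $|\chi''|\le1/K^2$. Moreover $\chi''\ge c_0/K^2$ on $[-K,K]$, for an absolute $c_0>0$.

Neither side of the inequality changes if a constant is added to all $\delta_j$. We choose it so that $E(\chi'(\varphi)\delta_J)=0$. Since $\varphi_{\bpsi+r\bdel}$ is jointly convex in $(\bZ,r)$, the function $I(r)=E\chi(\varphi_{\bpsi+r\bdel})$ is a marginal of a log-concave function, and hence is log-concave \citep{Prekopa}.

The variable $\varphi_{\bpsi+r\bdel}-(\varphi-r\delta_J)$ is nonnegative, with mean $r^2\ip{\bdel}{L\bdel}/2+\operatorname{o}(r^2)$. Using $|\chi'|\le1/K$ and then expanding $E\chi(\varphi-r\delta_J)$, we get
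\[
I(r)\ge I(0)+\frac{r^2}2\Big(E(\chi''(\varphi)\delta_J^2)-\frac1K\ip{\bdel}{L\bdel}\Big)+\operatorname{o}(r^2).
\]
As $I(r)I(-r)\le I(0)^2$, it follows that $E(\chi''(\varphi)\delta_J^2)\le\ip{\bdel}{L\bdel}/K$. If $K$ is a sufficiently large absolute multiple of $\lambda(\bp)$, then for each $j$,
\[
K^2E\big(\chi''(\varphi)\ind_{\{J=j\}}\big)\ge c_0p_j-2(c_0+1)e^{-K^2/2}\ge c_0p_j/2 .
\]
Thus $\sum_jp_j\delta_j^2\le2K\ip{\bdel}{L\bdel}/c_0$, which implies the assertion.
\end{proof}

Fix $\bp\in\mathcal S$. Modulo constants, the function $H(\bpsi)+\ip{\bp}{\bpsi}$ is strictly convex by Lemma~\ref{gap}, and coercive because $H(\bpsi)\ge-\min_j\psi_j$. It thus has a unique minimizer $\bpsi(\bp)$ with $H(\bpsi(\bp))=0$. We have $\bp(\bpsi(\bp))=\bp$, and $\bpsi(\cdot)$ is smooth by the inverse function theorem. Put
\[
v(\bp)=\ip{\bp}{\bpsi(\bp)}=\min\{\ip{\bp}{\bpsi}:H(\bpsi)=0\},
\]
and write $\varphi_{\bp},J_{\bp}$ for $\varphi_{\bpsi(\bp)},J_{\bpsi(\bp)}$.

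\begin{cor}\label{deriv}
Let a dot denote differentiation along a smooth curve in $\mathcal S$. Then $\bpsi=\bpsi(\bp)$ satisfies
\[
\ip{\bp}{\dot\bpsi}=0\qquad\text{and}\qquad\sum_jp_j\dot\psi_j^2\le C\lambda(\bp)^2\sum_j\frac{\dot p_j^2}{p_j}.
\]
\end{cor}

\begin{proof}
Differentiating $H(\bpsi)=0$ and $\nabla H(\bpsi)=-\bp$ gives the first identity and $L\dot\bpsi=-\dot\bp$. By Lemma~\ref{gap}, $\sum_jp_j\dot\psi_j^2\le C\lambda|\ip{\dot\bpsi}{\dot\bp}|$. Now use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The first three cumulants}

With $\psi_j=\psi_j(\bp)$ and $v=v(\bp)$, define
\[
A(\bp)=E\varphi_{\bp}^2-\sum_jp_j(\psi_j-v)^2,\qquad B(\bp)=E\varphi_{\bp}^3+\sum_jp_j(\psi_j-v)^3 .
\]
Let $T=nv(\bQ)$, and for $\by\in\R^n$ let $\bar\varphi(\by)=E\max_j(y_j-\psi_j(\bQ))$.

\begin{prop}\label{cumulants}
If $\bY$ is regular, then:
\begin{itemize}
\item[(i)] $EM=ET$ and $\Var M=\Var T+nEA(\bQ)$;
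\item[(ii)] $\kappa_3(M)\le\kappa_3(T)+3n\Cov(T,A(\bQ))+nEB(\bQ)$;
\item[(iii)] $E(M\mid\bY^{(1)})=EM+\bar\varphi(\bY^{(1)})$ a.s., and hence $\Var M\ge nE\bar\varphi(\bY)^2$.
\end{itemize}
\end{prop}

\begin{proof}
Here $n$ is fixed and $0<t\le1$. Suppose that $H(\bpsi)=0$ and $0\le\psi_j\le R$ for all $j$. Since $\varphi_{\bpsi}$ is centered and $1$-Lipschitz,
\begin{equation}\label{taylor}
|\partial_t^k\ell_t(\bp,\bpsi)|\le C(1+R)^k,\qquad1\le k\le4 .
\end{equation}
In particular,
\[
\log\rho_t(\bp)\le\ell_t(\bp,\bpsi(\bp))=tv(\bp)+\frac{t^2}2A(\bp)+\frac{t^3}6B(\bp)+\operatorname{O}(t^4\lambda(\bp)^4).
\]
The exponential moments of $\lambda(\bQ)$ justify expanding under the expectation, and Corollary~\ref{laplace} gives
\begin{align}
\log Ee^{tM}\le{}&tET+\frac{t^2}2\big(\Var T+nEA(\bQ)\big)\nonumber\\
&+\frac{t^3}6\big(\kappa_3(T)+3n\Cov(T,A(\bQ))+nEB(\bQ)\big)+\operatorname{O}(t^4).\label{upper}
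\end{align}

We next show that \eqref{upper} is exact to second order. Let $\bx$ attain the minimum defining $\rho_t(\bp)$. If some $x_j$ were zero, increasing it to $h$ would raise the numerator by $\operatorname{o}(h)$ and the denominator by $p_jh$. So $\bx>\bm0$, and after rescaling $x_j=\exp(-t\psi^t_j)$ with $H(\bpsi^t)=0$. The first order condition reads
\begin{equation}\label{foc}
E\big(e^{tY_j}\ind_{\{J_{\bpsi^t}=j\}}\big)=\rho_t(\bp)p_j .
\end{equation}
Put $\bp^t=\bp(\bpsi^t)$. Since $Ee^{tY_j}\ge1$ for all $j$, we have $\rho_t(\bp)\ge1$. The Cauchy--Schwarz inequality in \eqref{foc} then gives $p_j^t\ge e^{-2}p_j^2$, so $0\le\psi^t_j\le C\lambda(\bp)$ by Lemma~\ref{bounds}. As $t\downarrow0$ we have $\rho_t(\bp)\to1$, and \eqref{foc} shows that $\bp^t\to\bp$, whence $\bpsi^t\to\bpsi(\bp)$.

Now $\log\rho_t(\bp)=\ell_t(\bp,\bpsi^t)$ and $\ip{\bp}{\bpsi^t}\ge v(\bp)$. From \eqref{taylor} and the upper bound above we obtain
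\[
\log\rho_t(\bp)\ge tv(\bp)-Ct^2\lambda(\bp)^2,\qquad\log\rho_t(\bp)=tv(\bp)+\frac{t^2}2A(\bp)+\operatorname{o}(t^2).
\]
Thus $t^{-2}(\rho_t(\bQ)^n-1-tT)$ is at least $-Cn\lambda(\bQ)^2$ and converges to $(T^2+nA(\bQ))/2$. By Fatou's lemma, the reverse of \eqref{upper} holds up to $\operatorname{o}(t^2)$. This proves (i). Comparing third order terms in \eqref{upper} then proves (ii).

For (iii), fix $\by$, and replace each row independently by $\by$ with probability $h$. Let $M_h$ be the new optimal value. Apply Corollary~\ref{laplace} to the new row distribution, and bound the infimum by its value at the old prices $\bpsi(\bp)$. The first order term in $t$ gives
\[
EM_h\le ET+nh\bar\varphi(\by).
\]
On the other hand, $EM_h=EM+nhg(\by)+\operatorname{O}(h^2)$, with $g(\by)=E(M\mid\bY^{(1)}=\by)-EM$. By (i), $g\le\bar\varphi$. Both $g(\bY)$ and $\bar\varphi(\bY)$ have mean zero, so they agree a.s. The variance bound follows because $\sum_ig(\bY^{(i)})$ is an orthogonal projection of $M-EM$.
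\end{proof}

\section{Skewness and normal approximation}\label{secnormal}

For a function $G$ of a standard Gaussian vector, with square integrable gradient, let
\[
\Gamma_G(\bz)=\int_0^1\big\langle\nabla G(\bz),E\nabla G(u\bz+\sqrt{1-u^2}\,\bZ')\big\rangle\,du ,
\]
where $\bZ'$ is standard Gaussian. Gaussian integration by parts gives $\Cov(G,h(G))=E(h'(G)\Gamma_G)$ for smooth $h$, subject to integrability. In particular, if $|\nabla G|\in L^4$,
\begin{equation}\label{kernel}
E\Gamma_G=\Var G,\qquad\kappa_3(G)=2\Cov(G,\Gamma_G).
\end{equation}
If $\Var G=1$, Stein's method gives
\begin{equation}\label{stein}
\dn(G)\le2E|\Gamma_G-1|.
\end{equation}
For these facts see \citet{Chatterjee09}. As in the proof of his second order Poincar\'e inequality, differentiation and H\"older's inequality yield $\norm{\nabla\Gamma_G}_2\le2\norm{\nabla G}_4\norm{\nabla^2G}_4$, where the Hessian is measured in operator norm. Applying the first inequality in \eqref{gauss} to both $G$ and $\Gamma_G$, we find
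\begin{equation}\label{second}
\kappa_3(G)\le4\norm{\nabla G}_4^2\norm{\nabla^2G}_4 .
\end{equation}
This cannot be applied to $M$, whose gradient jumps. Proposition~\ref{cumulants} allows us to work with the smooth variable $T$ instead.

\begin{prop}\label{skew}
Under $(\mathcal C)$, we have $\kappa_3(M)\le C\tau(\log n)^{3/2}$.
\end{prop}

\begin{proof}
We may assume that $\bY$ is regular, and we bound the three terms in Proposition~\ref{cumulants}(ii). By Lemma~\ref{bounds}, $|B|\le C\lambda^3s^2$. Hence $nEB(\bQ)\le C\tau(\log n)^{3/2}$, by \eqref{moments} and H\"older's inequality.

For $\bz=(\bz_1,\dots,\bz_n)\in(\R^2)^n$, put $p_j=|\bz_j|^2/|\bz|^2$. If $\bz$ is standard Gaussian, then $\bp$ is uniform on $\mathcal S$ and independent of $|\bz|$, so we may take $\bQ=\bp$. Along a direction $\dot\bz$, the ratio $\dot p_j/p_j$ equals $2\ip{\bz_j}{\dot\bz_j}/|\bz_j|^2$ minus the $\bp$-average of these numbers. Together with Corollary~\ref{deriv}, this gives
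\begin{equation}\label{speed}
\sum_j\frac{\dot p_j^2}{p_j}\le4\frac{|\dot\bz|^2}{|\bz|^2},\qquad\sum_jp_j\dot\psi_j^2\le C\lambda^2\frac{|\dot\bz|^2}{|\bz|^2}.
\end{equation}
The functions considered below are smooth unless some $\bz_j$ vanishes. Almost every line parallel to a coordinate axis misses that set, so our integrable bounds on their derivatives also hold for their weak derivatives.

Let $G=|\bz|^2v(\bp)/2=\sum_j|\bz_j|^2\psi_j/2$. Since $\ip{\bp}{\dot\bpsi}=0$, we have $\nabla G=(\psi_j\bz_j)_{j\le n}$, and the derivative of $\nabla G$ along $\dot\bz$ is $(\psi_j\dot\bz_j+\dot\psi_j\bz_j)_{j\le n}$. Lemma~\ref{bounds} and \eqref{speed} show that $|\nabla G|\le C\lambda s|\bz|$, and that $\nabla^2G$ has operator norm at most $C\lambda$. By \eqref{moments} and \eqref{second},
\[
\Var G\le\norm{\nabla G}_4^2\le C\tau\log n,\qquad\kappa_3(G)\le C\tau(\log n)^{3/2}.
\]
Now $G=UT$, where $U=|\bz|^2/(2n)$ is a gamma variable with mean one, independent of $T$. So $\Var T\le\Var G$, and
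\[
\kappa_3(G)=E(U^3)\kappa_3(T)+3E\big(U^2(U-1)\big)ET\Var T+(ET)^3\kappa_3(U).
\]
The last two terms are nonnegative because $T\ge0$, and $E(U^3)\ge1$. Therefore $\kappa_3(T)\le C\tau(\log n)^{3/2}$.

It remains to treat the covariance. From $A=E\varphi_{\bp}^2-\sum_jp_j\psi_j^2+v^2$ we get
\[
\dot A=-2E(\varphi_{\bp}\dot\psi_{J_{\bp}})-\sum_j\dot p_j\psi_j^2-2\sum_jp_j\psi_j\dot\psi_j+2v\ip{\dot\bp}{\bpsi}.
\]
By the Cauchy--Schwarz inequality, Lemma~\ref{bounds} and \eqref{speed}, each term is at most $C\lambda^2s|\dot\bz|/|\bz|$ in absolute value. Since $E|\bz|^{-2}=1/(2n-2)$, inequalities \eqref{gauss} and \eqref{moments} give $\Var A(\bQ)\le C\tau(\log n)^2/n^2$. With the bound on $\Var T$, this yields $n\Cov(T,A(\bQ))\le C\tau(\log n)^{3/2}$.
\end{proof}

A small skewness does not in general imply approximate normality, but it does for convex functions of Gaussian vectors. That convex transformations increase skewness goes back to \citet{Zwet}, and a third moment theorem for quadratic variations of Gaussian sequences appears in \citet{NV}. Our reduction to one dimension follows the use of Ehrhard's inequality by \citet{PV}.

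\begin{prop}\label{third}
Let $W$ be a convex Lipschitz function of a standard Gaussian vector, with $EW=0$ and $EW^2=1$. Then $\dn(W)\le C\,EW^3$, with $C$ independent of the dimension and of the Lipschitz constant.
\end{prop}

\begin{proof}
Let $\Phi$ be the df of a standard normal variable $N$. By the inequality of \citet{Ehrhard} for convex sets, $x\mapsto\Phi^{-1}(P(W\le x))$ is concave. Its generalized inverse $\xi$ is therefore nondecreasing and convex, and $\xi(N)$ has the law of $W$. The Gaussian tails of $W$ force $\xi$ to grow at most linearly, so $\xi$ is Lipschitz. Its right derivative is nonnegative and nondecreasing. Hence $\Gamma=\Gamma_\xi$ is a nondecreasing function of $N$.

Let $D=\{\Gamma>x\}$ and $q_x=P(D)$. Both $D$ and $\{\xi>0\}$ are upper half-lines, so one contains the other. If $D\subset\{\xi>0\}$, monotonicity gives
\[
E(\xi\ind_D)\ge q_xE(\xi\mid\xi>0)\ge q_xE\xi_+.
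\]
Otherwise, in the same way, $E(\xi\ind_D)=-E(\xi\ind_{D^c})\ge(1-q_x)E\xi_-$. In both cases $E(\xi\ind_D)\ge q_x(1-q_x)E|\xi|/2$. If $\Gamma'$ is an independent copy of $\Gamma$, then
\[
2\int_0^\infty q_x(1-q_x)\,dx=E|\Gamma-\Gamma'|\ge E|\Gamma-1| .
\]
Integrating over $x$ and using \eqref{kernel} and \eqref{stein}, we obtain
\[
E\xi^3=2E(\xi\Gamma)\ge\tfrac12E|\xi|\,E|\Gamma-1|\ge\tfrac14E|\xi|\,\dn(W).
\]

We may assume $E\xi^3\le1$, and must then bound $E|\xi|$ from below. As $\xi(0)$ is a median, $|\xi(0)|\le1$. Convexity gives $\xi(x)-\xi(0)\ge\xi'(0)x$. Taking $L^2$-norms over $x>0$ shows that $\xi'(0)\le3$. Therefore $\xi_-(N)\le1+3|N|$, and $E|\xi|^3=E\xi^3+2E\xi_-^3\le C$. Finally, $1=(E\xi^2)^2\le E|\xi|\,E|\xi|^3$.
\end{proof}

Under $(\mathcal C)$, the value $M$ is a convex Lipschitz function of the Gaussian vectors that generate the rows. The two propositions combine as follows.

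\begin{theorem}\label{convex}
If $\bY$ satisfies $(\mathcal C)$ and $\Var M>0$, then
\[
\dn(M)\le C\,\frac{\tau(\log n)^{3/2}}{(\Var M)^{3/2}} .
\]
\end{theorem}

The Poincar\'e inequality gives $\Var M\le\tau$. Our next task is to show that for Gaussian rows the variance is never much smaller.

\section{The H\"usler--Reiss case}\label{secHR}

\subsection{Lower bounds on the variance}

Let $\bY$ be regular and Gaussian, say $Y_j=\ip{\bZ}{\bb_j}$ with $|\bb_j|=b_j$ and $\max_jb_j=1$. We regard $\varphi_{\bp}$, $J_{\bp}$ and $\bar\varphi$ as functions of $\bZ$. Let $\bu=(1/n,\dots,1/n)$ and $\bar s^2=\tau/n$, and from now on write $J=J_{\bu}$. The cells $D_j=\{J=j\}$ have probability $1/n$ each. The \emph{regret}
\[
r_{\bp}=\varphi_{\bp}-\big(Y_J-\psi_J(\bp)\big)\ge0
\]
is the loss incurred by choosing column $J$ when the prices are $\bpsi(\bp)$. We first show that it is small on average. The semigroup argument below is in the spirit of \citet{Talagrand} and \citet{AST}.

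\begin{lemma}\label{regret}
With expectations taken over both $\bZ$ and $\bQ$,
\[
E(nQ_J\,r_{\bQ})\le\frac C{\sqrt{\log n}}\qquad\text{and}\qquad E(nQ_J\,r_{\bQ}^2)\le C\bar s^2 .
\]
\end{lemma}

\begin{proof}
Fix $\bp$, and put $g=\varphi_{\bu}-\varphi_{\bp}$, $\bdel=\bpsi(\bp)-\bpsi(\bu)$ and $h_{\bp}=np_J-1$. Then $g$ and $h_{\bp}$ are centered, $\delta_J=g+r_{\bp}$, and $\delta_{J_{\bp}}\le g$. For nondecreasing $\Theta$ of polynomial growth,
\[
E\big(np_J\Theta(\delta_J)\big)=\sum_jp_j\Theta(\delta_j)=E\Theta(\delta_{J_{\bp}})\le E\Theta(g),
\]
and therefore
\begin{equation}\label{monotone}
E\big(np_J[\Theta(g+r_{\bp})-\Theta(g)]\big)\le-E\big(h_{\bp}\Theta(g)\big).
\end{equation}

Take first $\Theta(x)=x$. Let $(O_t)$ be the Ornstein--Uhlenbeck semigroup, and for centered $h$ put $\norm h_{-1}^2=\int_0^\infty E(hO_th)\,dt$. The Hermite expansion shows that $|E(hg)|\le\norm h_{-1}\norm{\nabla g}_2$. Since $|\nabla g|\le2$, we get
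\[
E(np_Jr_{\bp})\le2\norm{h_{\bp}}_{-1}.
\]
Write $h_{\bp}=\sum_j(np_j-1)h_j$ with $h_j=\ind_{D_j}-1/n$. We have $\sum_jh_j=0$ and $\Cov(nQ_j,nQ_k)=(n\ind_{\{j=k\}}-1)/(n+1)$, so
\[
E\norm{h_{\bQ}}_{-1}^2\le\sum_j\norm{h_j}_{-1}^2 .
\]
The hypercontractive inequality $\norm{O_{t/2}f}_2\le\norm f_{1+e^{-t}}$ \citep[see][]{BGL}, applied to $f=\ind_{D_j}$, gives $E(h_jO_th_j)\le n^{-1-\tanh(t/2)}$. For $t\ge1$ we also have $E(h_jO_th_j)\le e^{1-t}E(h_jO_1h_j)$. Hence $\norm{h_j}_{-1}^2\le C/(n\log n)$, which proves the first assertion.

Now take $\Theta(x)=x|x|$. Then $\Theta(g+r)-\Theta(g)\ge r^2/2$ for $r\ge0$, and \eqref{monotone} gives
\[
E(np_Jr_{\bp}^2)\le2E\big((1+np_J)g^2\big).
\]
Let $\omega(\bp)=\log(n^{-1}\sum_je^{np_j/2})$. The variational formula for entropy shows that $E(np_Jg^2)/2\le\operatorname{Ent}(g^2)+\omega(\bp)Eg^2$. By \eqref{gauss} and $|\nabla g|\le b_J+b_{J_{\bp}}$,
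\[
E(np_Jr_{\bp}^2)\le C\big(1+\omega(\bp)\big)\Big(\bar s^2+\sum_jp_jb_j^2\Big).
\]
By symmetry, $E(\omega(\bQ)Q_j)=E\omega(\bQ)/n$. In the representation used for Proposition~\ref{skew}, $nQ_1$ is the conditional mean of the standard exponential variable $|\bz_1|^2/2$ given $\bQ$. Jensen's inequality thus gives $E\omega(\bQ)\le\log Ee^{nQ_1/2}\le\log2$, and the second assertion follows.
\end{proof}

We now push $\bZ$ slightly in the direction of its chosen column. This raises the mean of $\bar\varphi$ while changing the Gaussian measure by a controlled factor, so $\bar\varphi$ must fluctuate. For variance bounds by perturbation in general, see \citet{Chatterjee19}.

\begin{lemma}\label{shift}
Suppose that $\theta>0$ satisfies $E(nQ_Jb_Jr_{\bQ})\le\theta\bar s^2/200$, and let $m=2+\log_2(1/\bar s)$. Then
\[
\Var M\ge\frac{\theta^2\tau}{256\,m}\exp\big(-2\theta\sqrt{\log n}-\theta^2\big).
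\]
\end{lemma}

\begin{proof}
Let $\mathcal J=\{j:b_j\ge\bar s/2\}$, so that $E(b_J^2\ind_{\{J\in\mathcal J\}})\ge3\bar s^2/4$. For $j\in\mathcal J$, let $\beta_j$ be the integer power of $2$ in $[b_j,2b_j)$, and put $\bw_j=\theta\bb_j/\beta_j$. These $\beta_j$ take at most $m$ values, and $|\bw_j|\le\theta$. For $j\notin\mathcal J$, put $\beta_j=0$ and $\bw_j=\bm0$.

On $\{J\in\mathcal J\}$, we bound $\varphi_{\bp}(\bZ+\bw_J)$ from below by its term with index $J$, or by its term with index $J_{\bp}$. This gives
\[
\beta_J\big(\varphi_{\bp}(\bZ+\bw_J)-\varphi_{\bp}(\bZ)\big)\ge\max\big(\theta b_J^2-2b_Jr_{\bp},\ -\theta b_Jb_{J_{\bp}}\big).
\]
Use the first bound if $np_J\ge1/25$ and the second otherwise. The right-hand side is then at least
\[
\theta b_J^2-50\,np_Jb_Jr_{\bp}-\theta\ind_{\{np_J<1/25\}}\big(b_J^2+b_Jb_{J_{\bp}}\big).
\]
We have $E(b_J^2\ind_{\{nQ_J<1/25\}})\le\bar s^2/25$ and $E(b_{J_{\bQ}}^2)=\bar s^2$. Averaging over $\bZ$ and $\bp=\bQ$, and applying the Cauchy--Schwarz inequality to the last term, we find
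\begin{equation}\label{gain}
E\big(\beta_J[\bar\varphi(\bZ+\bw_J)-\bar\varphi(\bZ)]\big)\ge\theta\bar s^2\Big(\frac34-\frac14-\frac1{25}-\frac15\Big)\ge\frac{\theta\bar s^2}4 .
\end{equation}

We next bound the left-hand side from above. If $\bz\in D_j$ and $\bz'\in D_k$ with $j\ne k$, then $\ip{\bz-\bz'}{\bb_j-\bb_k}>0$. The translates $D_j+\bw_j$ and $D_k+\bw_k$ are therefore disjoint whenever $\beta_j=\beta_k$. A change of variables on each cell gives
\[
\sum_{j\in\mathcal J}E\Big(\ind_{D_j}\bar\varphi(\bZ+\bw_j)^2e^{-\ip{\bZ}{\bw_j}-|\bw_j|^2/2}\Big)\le m\norm{\bar\varphi}_2^2 .
\]
By H\"older's inequality with exponent $q=1+\sqrt{\log n}/\theta$,
\[
E\Big(\ind_{D_j}e^{\ip{\bZ}{\bw_j}+|\bw_j|^2/2}\Big)\le n^{-1+1/q}e^{(q+1)\theta^2/2}\le\frac1ne^{2\theta\sqrt{\log n}+\theta^2}.
\]
Since $E\beta_J^2\le4\bar s^2$, the Cauchy--Schwarz inequality shows that the left-hand side of \eqref{gain} is at most
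\[
2\bar s\norm{\bar\varphi}_2\Big(\sqrt m\,e^{\theta\sqrt{\log n}+\theta^2/2}+1\Big)\le4\bar s\sqrt m\,e^{\theta\sqrt{\log n}+\theta^2/2}\norm{\bar\varphi}_2 .
\]
Compare this with \eqref{gain} and apply Proposition~\ref{cumulants}(iii).
\end{proof}

\subsection{The main theorem and examples}

\begin{theorem}\label{main}
Let $n\ge2$, and let $M$ be the value of the optimal assignment for an $n\times n$ matrix with iid $N(\bm\mu,\Sigma)$ rows, where $\Sigma\neq0$. Put $\tau=\tr\Sigma/\max_j\Sigma_{jj}$.
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that
\[
e^{-C\sqrt{\log n}}\tr\Sigma\le\Var M\le\tr\Sigma\qquad\text{and}\qquad\dn(M)\le\frac{e^{C\sqrt{\log n}}}{\sqrt\tau}.
\]
\item[(ii)] If $\tau\ge an$ for some $a\in(0,1]$, then
\[
\Var M\ge c_a\frac{\tr\Sigma}{\log n}\qquad\text{and}\qquad\dn(M)\le C_a\frac{(\log n)^3}{\sqrt n}.
\]
This applies with $a=1$ to every correlation matrix $\Sigma$.
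\end{itemize}
\end{theorem}

\begin{proof}
Rescale so that $\max_j\Sigma_{jj}=1$. Then $(\mathcal C)$ holds with $b_j^2=\Sigma_{jj}$, and $\tau=\tr\Sigma\ge1$. We have already noted that $\Var M\le\tau$. For the lower bounds we may assume that $\bY$ is regular, since regularization does not decrease $\tau$.

The second bound in Lemma~\ref{regret} and the Cauchy--Schwarz inequality give $E(nQ_Jb_Jr_{\bQ})\le C\bar s^2$. So Lemma~\ref{shift} applies with $\theta$ an absolute constant. Since $m\le C\log n$, the variance bound in (i) follows.

If $\bar s^2\ge a$, the first bound in Lemma~\ref{regret} and $b_J\le1$ allow the choice $\theta=C/(a\sqrt{\log n})$. Here $m\le C_a$, which gives the variance bound in (ii).

Both bounds on $\dn(M)$ now follow from Theorem~\ref{convex}, applied to the original $\bY$.
\end{proof}

In particular, $M$ is asymptotically normal in total variation along any sequence of covariance matrices with $\tau\ge n^\epsilon$ for a fixed $\epsilon>0$. Applying part (ii) to Gram matrices gives a statement on optimal transport which is uniform in the dimension and in the target.

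\begin{cor}
Let $\bZ^{(1)},\dots,\bZ^{(n)}$ be iid standard Gaussian vectors in $\R^d$, and let $\bb_1,\dots,\bb_n\in\R^d$ be fixed unit vectors. Then, with $C$ independent of $d$ and of the $\bb_j$,
\[
\dn\Big(\max_\pi\sum_{i=1}^n\ip{\bZ^{(i)}}{\bb_{\pi(i)}}\Big)\le C\frac{(\log n)^3}{\sqrt n}.
\]
\end{cor}

We do not know the best power of the logarithm in (ii), nor whether the factor $e^{C\sqrt{\log n}}$ in (i) can be replaced by a power of $\log n$. The following examples show what cannot be improved.

\begin{exam}[The range of the variance]
If all entries of $\Sigma$ equal $1$, then $M$ is a sum of $n$ independent normal variables and $\Var M=n$. If $\Sigma=I$, each of the $n^2$ partial derivatives of $M$ is the indicator of an event of probability $1/n$. The Gaussian form of Talagrand's inequality \citep{CL},
\[
\Var M\le C\sum_{i,j}\frac{\norm{\partial_{ij}M}_2^2}{1+\log(\norm{\partial_{ij}M}_2/\norm{\partial_{ij}M}_1)},
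\]
gives $\Var M\le Cn/\log n$. Up to a constant factor, independence thus minimizes the variance among all correlation matrices.
\end{exam}

\begin{exam}[The rate]
Let $n$ be even and $N$ standard normal, and take $Y_j=N$ for $j\le n/2$ and $Y_j=-N$ otherwise. Let $N_1,\dots,N_n$ generate the rows, and let $n/2+k$ of them, $k\ge0$, have the majority sign. Then $M=S-R$, where $S=\sum_i|N_i|$ and $R$ is twice the sum of the $k$ smallest moduli with the majority sign.

The signs are independent of the moduli, and $k/\sqrt n$ is bounded in every $L^q$. The half-normal quantile function is $\sqrt{\pi/2}\,u+\operatorname{O}(u^3)$ near zero, so the usual moment bounds for uniform order statistics give $R-\sqrt{2\pi}\,k^2/n\to0$ in every $L^q$. Since $k$ is independent of $S$, it follows that $\Cov((S-ES)^2,R)=\operatorname{o}(n)$. Consequently
\[
\Var M\sim(1-2/\pi)n,\qquad\kappa_3(M)\sim n\kappa_3(|N|)=n\sqrt{2/\pi}\,(4/\pi-1).
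\]
The standardized $M$ has uniformly Gaussian tails. Using $x^3$, truncated at $|x|=C\sqrt{\log n}$, as a test function, we get
\[
\dn(M)\ge\frac{c}{\sqrt n\,(\log n)^{3/2}}
\]
for large even $n$. The rate in Theorem~\ref{main}(ii) is therefore optimal up to logarithmic factors.
\end{exam}

\begin{exam}[The assumptions]
Some growth of $\tau$ is needed. If $\Sigma=\operatorname{diag}(1,0,\dots,0)$, then up to a constant $M$ is the largest of $n$ iid standard normal variables, and its limit law is the Gumbel distribution.

It is also not enough for the rows to be independent with a common covariance matrix. Take independent normal entries of unit variance, with mean $0$ when $j\in\{i,i+1\}$ modulo $n$ and mean $-n^2$ otherwise. Only two permutations avoid the entries with negative mean. With probability tending to one, $M/\sqrt n$ is then the larger of two independent standard normal variables, so its limit law is not normal.
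\end{exam}

\begin{thebibliography}{99}

\bibitem[Aldous(2001)]{Aldous}
Aldous, D.~J. (2001). The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures Algorithms} 18, 381--418.

\bibitem[Ambrosio et al.(2019)]{AST}
Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173, 433--477.

\bibitem[Bakry et al.(2014)]{BGL}
Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Cao(2021)]{Cao}
Cao, S. (2021). Central limit theorems for combinatorial optimization problems on sparse Erd\H{o}s--R\'enyi graphs. \emph{Ann. Appl. Probab.} 31, 1687--1723.

\bibitem[Chatterjee(2009)]{Chatterjee09}
Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.

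\bibitem[Chatterjee(2019)]{Chatterjee19}
Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.} 47, 2140--2171.

\bibitem[Cordero-Erausquin and Ledoux(2012)]{CL}
Cordero-Erausquin, D. and Ledoux, M. (2012). Hypercontractive measures, Talagrand's inequality, and influences. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2050, 169--189. Springer.

\bibitem[del Barrio and Loubes(2019)]{BL}
del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. \emph{Ann. Probab.} 47, 926--951.

\bibitem[Delalande and M\'erigot(2023)]{DM}
Delalande, A. and M\'erigot, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172, 3321--3357.

\bibitem[Ehrhard(1983)]{Ehrhard}
Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

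\bibitem[Falk and Stupfler(2018)]{FS}
Falk, M. and Stupfler, G. (2018). On a class of norms generated by nonnegative integrable distributions. arXiv:1808.08200.

\bibitem[Molchanov(2008)]{Molchanov}
Molchanov, I. (2008). Convex geometry of max-stable distributions. \emph{Extremes} 11, 235--259.

\bibitem[Mordant(2026)]{Mordant}
Mordant, G. (2026). A central limit theorem for the random assignment problem. arXiv:2608.05123.

\bibitem[Mordant and Segers(2020)]{MS}
Mordant, G. and Segers, J. (2020). Maxima and near-maxima of a Gaussian random assignment field. arXiv:2004.14722.

\bibitem[Neufcourt and Viens(2016)]{NV}
Neufcourt, L. and Viens, F. (2016). A third-moment theorem and precise asymptotics for variations of stationary Gaussian sequences. \emph{ALEA} 13, 239--264.

\bibitem[Paouris and Valettas(2018)]{PV}
Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46, 1441--1454.

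\bibitem[Pisier(1986)]{Pisier}
Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241. Springer.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem[Schneider(2014)]{Schneider}
Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.

\bibitem[Talagrand(1994)]{Talagrand}
Talagrand, M. (1994). On Russo's approximate zero-one law. \emph{Ann. Probab.} 22, 1576--1587.

\bibitem[van Zwet(1964)]{Zwet}
van Zwet, W.~R. (1964). \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.

\bibitem[Vitale(1991)]{Vitale}
Vitale, R.~A. (1991). Expected absolute random determinants and zonoids. \emph{Ann. Appl. Probab.} 1, 293--300.

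\bibitem[W\"astlund(2026)]{Wastlund}
W\"astlund, J. (2026). Moment generating functions in combinatorial optimization: Bipartite matching. arXiv:2602.07563.

\bibitem[Xu(2026)]{Xu}
Xu, Y. (2026). Random matching between distinct distributions in two dimensions. arXiv:2610.40509.

\end{thebibliography}

\end{document}
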